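# Choosing the D.C. Decomposition of a Linearly Constrained Indefinite Quadratic Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the d.c. decomposition determines the number of iterations of the d.c. algorithm (DCA) on a quadratic function with $s$ negative eigenvalues over a polytope. Decompositions are differentiable and depend only on the Hessian and the polytope. Bounds are uniform in the linear term and the starting point. We construct a quadratic decomposition with which DCA reaches relative stationarity $\varepsilon$ within $72\sqrt s/\varepsilon^2$ iterations, whatever the dimension, the constraints and the conditioning. For fixed $\varepsilon\le 1/11$, the order $\sqrt s$ is optimal in the worst case among quadratic decompositions. The underlying one-step decrease is optimal among all decompositions, and on some problems every decomposition needs at least order $s^{1/3}$ iterations. A version with $O(s)$ in place of $O(\sqrt s)$ is obtained from polynomially many linear programs and eigenvalue decompositions. On centrally symmetric polytopes we determine, up to absolute constants, the number of iterations that the best decomposition needs to reach a natural level of global accuracy. Nonquadratic decompositions can be exponentially better than all quadratic ones.

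**Key words:** Linearly constrained quadratic problems, d.c. decomposition, DCA, iteration complexity, negative eigenvalues, optimal design, martingales.

## 1. Introduction

The subject of this paper is the problem

$$(\mathrm{IQP})\qquad f^*=\min\{f(x)=q(x)+\langle l,x\rangle:\ x\in K\},\qquad q(x)=\tfrac12\langle Hx,x\rangle,$$

where $K\subset\mathbb R^n$ is a polytope and the symmetric matrix $H$ has $s\ge1$ negative eigenvalues. We assume that $K$ has nonempty interior, since passing to its affine hull cannot increase $s$.

By a *decomposition* we mean a function $h$, differentiable on a neighbourhood of $K$, such that $h$ and $h+q$ are convex on $K$. It gives $f=(f+h)-h$, and each iteration of DCA linearizes the subtracted term and solves the resulting convex program. The function $h$ may depend on $H$ and $K$, but not on $l$ or on the iteration. It is *quadratic* if it is a quadratic form, in which case the subproblems are convex quadratic programs.

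Le Thi and Pham Dinh [4] applied DCA to (IQP) with shifted, diagonal and spectral decompositions, and found that the choice matters. They also reported that DCA, unlike global methods, is no more sensitive to the number of concave variables than to the number of convex ones. How to recognize and find a good decomposition is a standing question of d.c. programming [18]. The dominance order [2, 7, 19] discards some decompositions but leaves most pairs incomparable. The known rates for DCA [1, 10, 23] are stated for a given decomposition, in terms of its curvature or of a residual that depends on it.

The purpose of this paper is to optimize the iteration count over the decomposition. We use measures that depend neither on the decomposition nor on the coordinates. Put $\Delta=K-K$ and

$$\eta=\max_\Delta(-q),\qquad \omega=\max_\Delta|q|,\qquad R=\max_Kf-\min_Kf,\qquad G(x)=\max_{z\in K}\langle\nabla f(x),x-z\rangle .$$

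The gap $G$ vanishes exactly at the KKT points, and $x$ is called *$\varepsilon$-stationary* if $G(x)\le\varepsilon R$ (compare [22]). The number $\eta$ measures the nonconvexity of the problem. It satisfies $\eta\le\omega\le4R$ and can be arbitrarily small compared with $R$. Every KKT point has value at most $f^*+\eta$, and $-x^2$ on $[0,1]$ shows that this is sharp.

Our results are the following.

* **A bound depending only on $s$** (Theorems 1 and 2). For every $H$ and $K$ there is a quadratic decomposition of rank $s$ with which DCA comes within $2\eta$ of $f^*$ after $\lceil10\sqrt s\rceil$ iterations, and reaches an $\varepsilon$-stationary point within $72\sqrt s/\varepsilon^2$ iterations. For the decompositions of [4] no bound in terms of $n$ and $s$ exists (Remark 2).
* **Lower bounds** (Theorems 3 and 5). For fixed $\varepsilon\le1/11$, quadratic decompositions need order $\sqrt s$ iterations in the worst case. No decomposition improves the order of the guaranteed one-step decrease, and on some problems all decompositions need at least order $s^{1/3}$ iterations.
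* **The best decomposition of a given problem** (Theorem 4). If $K=-K$, the least number of iterations that guarantees accuracy $2\omega$ is given, up to absolute constants, by a semidefinite program for quadratic decompositions and by a martingale constant for general ones.
* **Nonquadratic decompositions** (Theorem 6). On the $\ell_1$-ball an explicit decomposition needs a number of iterations polylogarithmic in $n$, whereas for some Hessians every quadratic one needs order $\sqrt n$.

Thus the convex variables can be made irrelevant to the iteration count, but the concave ones cannot.

Several ideas come from elsewhere. Vavasis [21] (see also [9]) diagonalizes $H$ after rounding $K$ by an ellipsoid, which gives estimates that depend on $n$. We replace the volume of the ellipsoid by the product of the negative eigenvalues. This is an indefinite version of the extremal problems of John [11] and Kiefer and Wolfowitz [15]. With $n$ in place of $s$, the resulting bound on $h/\omega$ is a classical consequence of John's theorem. Kalton, Konyagin and Veselý [13] showed that a quadratic form on a Banach space is a difference of nonnegative forms exactly when its operator factors through a Hilbert space, and is d.c. exactly when that operator satisfies a martingale (UMD) inequality. We use their construction and relate the corresponding constants to DCA. An analogous link between martingales and online mirror descent is due to Srebro, Sridharan and Tewari [20].

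Section 2 collects the basic inequalities. The decomposition is constructed in Section 3 and used in Section 4. Section 5 contains the lower bounds and Section 6 the nonquadratic decomposition.

## 2. DCA and Its Basic Inequalities

Let $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. A DCA step from $x\in K$ selects any

$$x^+\in\arg\min\{f(u)+D_h(u,x):\ u\in K\}.$$

A DCA sequence satisfies $x^{k+1}=(x^k)^+$. Throughout, $x^*$ is a global minimizer and $0<\varepsilon\le1$.

For $x,z\in K$ we have

$$f(z)=f(x)+\langle\nabla f(x),z-x\rangle+q(z-x),\qquad f(x)+f(z)-2f\big(\tfrac{x+z}2\big)=\tfrac12q(z-x). \tag{1}$$

The second identity gives $\omega\le4R$. The first, together with $G(x^*)=0$, then gives

$$|\langle\nabla f(x),z-x\rangle|\le5R,\qquad q(x-x^*)\le f(x)-f^*\le G(x)+\eta. \tag{2}$$

The following facts are standard for Bregman proximal methods [8].

**LEMMA 1.** *For every decomposition $h$ and all $x,z\in K$:*

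*(i) $f(x^+)+D_h(x^+,x)\le f(z)+D_h(z,x)$. In particular $f(x)-f(x^+)\ge D_h(x^+,x)\ge0$.*

*(ii) $\langle\nabla f(x^+),x^+-z\rangle\le\langle\nabla h(x^+)-\nabla h(x),z-x^+\rangle\le D_h(z,x)-D_h(z,x^+)$.*

*(iii) For $k\ge1$, $f(x^k)-f^*\le\eta+D_h(x^*,x^{k-1})-D_h(x^*,x^k)$. Hence $f(x^k)-f^*\le\eta+D_h(x^*,x^0)/k$.*

*Proof.* Part (i) is the definition of $x^+$. The first inequality in (ii) is the optimality condition for $x^+$, and the middle term equals $D_h(z,x)-D_h(z,x^+)-D_h(x^+,x)$. For (iii), apply (1) and (ii) with $z=x^*$, then sum and use the monotonicity of $f(x^k)$. □

## 3. A D.c. Decomposition Adapted to the Polytope

### 3.1. Spectral decomposition relative to a matrix

Let $S$ be positive definite, and let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\frac12S^{1/2}HS^{1/2}$. By Sylvester's law exactly $s$ eigenvalues are negative. Number the eigenvectors so that these come first, and denote them by $-\lambda_1,\dots,-\lambda_s$. Put

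$$v_i=S^{1/2}u_i,\qquad \varphi_i(d)=\langle u_i,S^{-1/2}d\rangle .$$

The $\varphi_i(d)$ are the coordinates of $d$ in the basis $(v_i)$. In this basis $q$ is diagonal and $\langle S^{-1}d,d\rangle=\sum_{i=1}^n\varphi_i(d)^2$. Define

$$h_S(d)=\sum_{i=1}^s\lambda_i\varphi_i(d)^2,\qquad \pi_S(d)=\sum_{i=1}^s\varphi_i(d)^2,\qquad P(S)=\lambda_1\cdots\lambda_s .$$

Then $h_S$ is a quadratic decomposition of rank $s$. For $S=I$ it is the spectral decomposition of [4]. We shall choose $S$ in the compact convex set

$$\mathcal S=\mathrm{co}\{dd^T:\ d\in\Delta\}.$$

**LEMMA 2.** *If $S\in\mathcal S$ is positive definite, then $\lambda_i\le\eta$ for $i\le s$, and*

$$\sum_{i=1}^s\lambda_i^2\varphi_i(d)^2\le2\eta\,(2\eta+q(d))\qquad\forall d\in\Delta .$$

*Proof.* Write $S=\sum_jp_jd_jd_j^T$ as a convex combination with $d_j\in\Delta$. For a unit vector $c\in\mathbb R^s$ put $\varphi_c=\sum_{i\le s}c_i\varphi_i$ and $w=\sum_{i\le s}c_iv_i$. Then

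$$w=\sum_jp_j\varphi_c(d_j)\,d_j,\qquad \sum_jp_j\varphi_c(d_j)^2=1 .$$

By the Cauchy–Schwarz inequality $\sum_jp_j|\varphi_c(d_j)|\le1$. Since $\Delta$ is convex and symmetric, $w\in\Delta$. Therefore $-\eta\le q(w)=-\sum_i\lambda_ic_i^2\le0$, which proves the first claim.

Fix $d\in\Delta$, and let $\alpha^2$ be the sum to be estimated, with $\alpha\ge0$. Choose $c$ so that $\sum_i\lambda_ic_i\varphi_i(d)=\alpha$. For $t>0$ we have $w+td\in(1+t)\Delta$, so

$$-(1+t)^2\eta\le q(w+td)\le-2t\alpha+t^2q(d).$$

Thus $2\alpha\le2\eta+\eta/t+t(\eta+q(d))$, where $\eta+q(d)\ge0$. Taking the infimum over $t$ gives $\alpha\le\eta+\sqrt{\eta(\eta+q(d))}$. The claim follows from $(a+b)^2\le2a^2+2b^2$. □

**LEMMA 3.** *If $S$ is positive definite, $t\ge0$ and $S'\succeq S+t\,dd^T$, then*

$$P(S')\ge P(S)(1+\theta),\qquad \theta=\frac{t\,\pi_S(d)}{1+t\langle S^{-1}d,d\rangle}.$$

*Proof.* The number $P(S')$ is the product of the $s$ largest eigenvalues of the form $-q$ relative to the form $\langle S'^{-1}x,x\rangle$. By Cauchy's interlacing theorem, it is at least the product of the relative eigenvalues of the restrictions of these forms to $V=\mathrm{span}(v_1,\dots,v_s)$.

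In the basis $v_1,\dots,v_s$ the first restriction has matrix $\mathrm{diag}(\lambda_i)$. By the Sherman–Morrison formula the second is dominated by

$$I-\frac{t\,aa^T}{1+t\langle S^{-1}d,d\rangle},\qquad a=(\varphi_1(d),\dots,\varphi_s(d)),$$

whose determinant is $1-\theta>0$. Hence $P(S')\ge P(S)/(1-\theta)\ge P(S)(1+\theta)$. □

### 3.2. Balanced matrices

A positive definite $S\in\mathcal S$ is called *$\kappa$-balanced*, where $\kappa\ge1$, if $\pi_S\le\kappa$ on $\Delta$.

**THEOREM 1.** *(i) If $S$ is $\kappa$-balanced, then*

$$h_S(d)\le\min\Big\{\kappa\eta,\ \sqrt{2\kappa\eta\,(2\eta+q(d))}\Big\}\qquad\forall d\in\Delta. \tag{3}$$

*(ii) For every $H$ and $K$ there is a $2s$-balanced matrix.*

*Proof.* (i) The first bound follows from $\lambda_i\le\eta$. The second follows from Lemma 2 and $h_S^2\le\pi_S\sum_{i\le s}\lambda_i^2\varphi_i^2$.

(ii) Fix a positive definite $S_0\in\mathcal S$. The set $\mathcal S_0=\frac12(S_0+\mathcal S)\subset\mathcal S$ is compact and consists of positive definite matrices. For $S\in\mathcal S_0$, $d\in\Delta$ and $0<t<1$ put

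$$S(t)=(1-t)S+\tfrac t2\,(S_0+dd^T)\in\mathcal S_0. \tag{4}$$

We have $S(t)\succeq(1-t)(S+\frac t2dd^T)$, and $P$ is homogeneous of degree $s$. Lemma 3 therefore gives

$$P(S(t))\ge(1-t)^s\Big(1+\frac{t\,\pi_S(d)}{2+t\langle S^{-1}d,d\rangle}\Big)P(S). \tag{5}$$

Let $S$ maximize the continuous function $P$ on $\mathcal S_0$. Letting $t\downarrow0$ in (5) yields $\pi_S(d)/2\le s$. □

### 3.3. Computing a balanced matrix

The proof leads to an algorithm of the type used for rounding polytopes [14]. A linear function is maximized over $\Delta$ by solving two linear programs over $K$. By [5], $O(n^2\log(2n))$ such maximizations produce a basis $d_1,\dots,d_n\in\Delta$ in which every point of $\Delta$ has all its coordinates in $[-2,2]$.

**ALGORITHM 1.** Let a finite set $\mathcal C$ of unit vectors of $\mathbb R^s$ be given. Set $S_0=\frac1n\sum_jd_jd_j^T$, $S=S_0$ and $t=1/(8n^2)$. At each iteration maximize $\varphi_c$ over $\Delta$ for every $c\in\mathcal C$. If some maximizer $d$ has $\varphi_c(d)^2>8s$, replace $S$ by the matrix $S(t)$ of (4). Otherwise stop.

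**PROPOSITION 1.** *In exact arithmetic, Algorithm 1 stops after at most $8n^2\ln(4n^2)$ updates. The final matrix is $8s^2$-balanced if $\mathcal C$ is the standard basis. It is $11s$-balanced if $\mathcal C$ is a $\frac12$-net of the unit sphere, which can be taken with at most $5^s$ points.*

*Proof.* For $d\in\Delta$ we have $\langle S_0^{-1}d,d\rangle\le4n^2$. Consequently every $S\in\mathcal S_0$ satisfies $\frac12S_0\preceq S\preceq4n^2S_0$. This gives $\langle S^{-1}d,d\rangle\le8n^2$ and, by Lemma 3, $P(S)\le(4n^2)^sP(S_0)$.

At an update $\pi_S(d)>8s$. Since $st\le1/8$, inequality (5) shows that $P$ is multiplied by at least

$$(1-st)(1+\tfrac83st)\ge1+\tfrac43st\ge\exp(st).$$

The number of updates is therefore at most $\ln(4n^2)/t$.

At termination $\varphi_c^2\le8s$ on $\Delta$ for all $c\in\mathcal C$. For the standard basis this gives $\pi_S\le8s^2$. For a $\frac12$-net, every unit vector has inner product at least $7/8$ with some $c\in\mathcal C$, so $\pi_S\le(8/7)^2\,8s\le11s$. □

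## 4. Solving Problem (IQP) by DCA

For a quadratic decomposition we have $D_h(z,x)=h(z-x)$. Define its *size* by

$$\gamma(h)=\omega^{-1}\max_\Delta h .$$

**PROPOSITION 2.** *For a quadratic decomposition $h$, every DCA step satisfies*

$$f(x)-f(x^+)\ge\frac{G(x)^2}{16(1+\gamma(h))R}.$$

*Hence some $x^k$ with $k\le16(1+\gamma(h))/\varepsilon^2$ is $\varepsilon$-stationary.*

*Proof.* Let $z$ attain $G(x)$ and put $d=z-x$. For $t\in[0,1]$, Lemma 1(i) applied at $x+td$ gives

$$f(x^+)\le f(x)-tG(x)+t^2(q+h)(d)\le f(x)-tG(x)+4t^2(1+\gamma(h))R .$$

Take $t=G(x)/(8(1+\gamma(h))R)$, which is at most $5/8$ by (2). The last assertion holds because the total decrease is at most $R$. □

**THEOREM 2.** *Let $S$ be $\kappa$-balanced. For every $l$ and every $x^0\in K$, each DCA sequence for $h=h_S$ has the following properties.*

*(i) $f(x^k)-f^*\le2\eta$ for all $k>6\sqrt\kappa+1$.*

*(ii) Some $x^k$ with $k\le16(1+\sqrt{6\kappa})/\varepsilon^2$ is $\varepsilon$-stationary.*

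*(iii) $G(x^k)\le\varepsilon\eta$ for some $k\le17\kappa/\varepsilon^2$.*

*For $\kappa=2s$, part (i) holds for $k\ge10\sqrt s$, the bound in (ii) is at most $72\sqrt s/\varepsilon^2$, and every step satisfies*

$$f(x)-f(x^+)\ge\frac{G(x)^2}{72\sqrt s\,R}. \tag{6}$$

*Proof.* (i) Put $a_k=f(x^k)-f^*$ and $\rho_k=h(x^k-x^*)/\eta$. By (3), $0\le\rho_k\le\kappa$. Suppose that $a_N>2\eta$, so that $a_k>2\eta$ for all $k\le N$. For $1\le k\le N$, Lemma 1(iii) gives

$$\rho_{k-1}-\rho_k\ge\frac{a_k}\eta-1\ge\max\Big\{1,\frac{a_k}{2\eta}\Big\}.$$

By (2) and (3), $\rho_k^2\le2\kappa(2+a_k/\eta)\le4\kappa a_k/\eta$. Hence

$$\rho_{k-1}-\rho_k\ge\max\Big\{1,\frac{\rho_k^2}{8\kappa}\Big\}. \tag{7}$$

Let $j=\lceil3\sqrt\kappa\rceil$. If $N\le j$, then $N\le6\sqrt\kappa+1$. If $N>j$, then (7) gives $\rho_j\ge N-j>0$, and for $1\le k\le j$ it gives

$$\frac1{\rho_{k-1}}\le\frac1{\rho_k}-\frac1{8\kappa+\rho_k}\le\frac1{\rho_k}-\frac1{9\kappa}.$$

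Thus $\rho_j\le9\kappa/j\le3\sqrt\kappa$, and again $N\le j+\rho_j\le6\sqrt\kappa+1$.

(ii) Inequality (3) gives $\gamma(h)\le\sqrt{6\kappa}$. Proposition 2 now yields (ii), and also (6).

(iii) By Lemma 1(i)–(ii), the Cauchy–Schwarz inequality for $h$, and (3),

$$G(x^{k+1})\le2\sqrt{h(x^{k+1}-x^k)\,\max_\Delta h}\le2\sqrt{\kappa\eta\,(a_k-a_{k+1})}.$$

After $\lfloor6\sqrt\kappa\rfloor+2$ iterations $a_k\le2\eta$. One of the next $\lceil8\kappa/\varepsilon^2\rceil$ steps therefore has $a_k-a_{k+1}\le\varepsilon^2\eta/(4\kappa)$. Finally $6\sqrt\kappa+3+8\kappa/\varepsilon^2\le17\kappa/\varepsilon^2$. □

**REMARK 1.** By Proposition 1, the order $\sqrt s$ in (i) and (ii) is attained after $5^s\,\mathrm{poly}(n)$ linear programs, and the order $s$ after $\mathrm{poly}(n)$ linear programs. Each update also uses a fixed number of eigenvalue decompositions. This work is done once, for all linear terms and starting points.

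## 5. Lower Bounds and Best Decompositions

### 5.1. The decrease in one step

We first show that no decomposition, quadratic or not, improves (6) by more than a constant factor.

**THEOREM 3.** *Let $s=m^2$. On pairs $(X,Y)$ of $m\times m$ matrices consider the form*

$$q(X,Y)=-\sum_{i,j}X_{ij}Y_{ij},$$

*which has $s$ negative eigenvalues, and the polytope*

$$K=\Big\{(X,Y):\ \sum_i\max_j|X_{ij}|\le1,\ \ \max_i\sum_j|Y_{ij}|\le1\Big\}.$$

*For every decomposition $h$ there are a linear term $l$ and a DCA step $x\to x^+$ such that*

$$G(x)\ge\frac R{76},\qquad x^+-x\in\frac1{2\sqrt s}K,\qquad f(x)-f(x^+)\le\frac{G(x)}{\sqrt s}\le\frac{76\,G(x)^2}{\sqrt s\,R}.$$

*Proof.* Note that $|q|\le1$ on $K$. Let $\sigma$ be a matrix of independent uniform signs, put $t=1/(2m)$, and let

$$p'=(t\sigma,0),\qquad p''=(0,t\sigma),\qquad p=\tfrac12(p'+p'').$$

These points lie in $\frac12K$, $\mathbb Ep=0$, and $q(p)=-1/16$. Jensen's inequality for $h+q$ gives $\mathbb Eh(p)-h(0)\ge1/16$. By convexity of $h$, the same inequality holds with $p'$ or with $p''$ in place of $p$.

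Split $p'$ into its rows, or $p''$ into its columns. In either case the point has the form $t(z_1+\dots+z_m)$, where the $z_i\in K$ are independent, have mean zero and satisfy $q(z_i)=0$. The partial sums $x_i=t(z_1+\dots+z_i)$, with $x_0=0$, lie in $\frac12K$, and

$$\sum_{i=1}^m\mathbb E\,D_h(x_i,x_{i-1})=\mathbb Eh(x_m)-h(0)\ge\tfrac1{16}.$$

Hence there are $x,x^+\in\frac12K$ and $z\in K$ with $x^+=x+tz$, $q(z)=0$ and $D_h(x^+,x)\ge t/8$.

Take $l=\nabla h(x)-\nabla(h+q)(x^+)$. The objective of the convex subproblem at $x$ then has zero gradient at $x^+$, so $x\to x^+$ is a DCA step. Put

$$\xi=-\nabla f(x)=\nabla(h+q)(x^+)-\nabla(h+q)(x),\qquad \nu=\max_{u\in K}\langle\xi,u\rangle .$$

We have $t\langle\xi,z\rangle\ge D_{h+q}(x^+,x)=D_h(x^+,x)\ge t/8$, so $\nu\ge1/8$. Since $x\in\frac12K$, we also have $G(x)\ge\nu/2$. As $K-x\subset\frac32K$, identity (1) gives

$$R\le2\nu+\tfrac92\le38\nu\le76\,G(x).$$

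Finally $f(x)-f(x^+)=t\langle\xi,z\rangle\le t\nu\le G(x)/m$. □

### 5.2. The best decomposition on a symmetric polytope

In the rest of this section $K=-K$. Then $\Delta=2K$ and $|q|\le\omega/4$ on $K$. Put

$$\bar h=D_h(\cdot,0),\qquad M(h)=\max_{K/2}\bar h .$$

We say that $h$ *needs at least $N$ iterations* if, for some $l$, every DCA sequence from $x^0=0$ satisfies

$$f(x^k)-f^*>2\omega\quad\text{and}\quad G(x^k)>R/11\qquad\text{for all }k<N .$$

These iterates meet none of the accuracy requirements of Theorem 2 when $\varepsilon\le1/11$.

**LEMMA 4.** *Every decomposition $h$ needs at least $M(h)/(12\omega)$ iterations.*

*Proof.* We may assume $M(h)>0$. Let $N$ be the largest integer smaller than $M(h)/(12\omega)$. The compact convex set $C=\{x\in K:\bar h(x)\le12N\omega\}$ does not contain $\frac12K$. By separation there is $\xi$ with

$$\max_K\langle\xi,\cdot\rangle=1,\qquad \max_C\langle\xi,\cdot\rangle<\tfrac12 .$$

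Take $l=-5\omega\xi$. Then $R\le10.5\,\omega$, and (1) gives $\langle\nabla f(x),z-x\rangle\le R+\omega\le12\omega$ for $x,z\in K$. Summing Lemma 1(ii), we obtain

$$D_h(z,x^k)-D_h(z,0)\le12k\omega\qquad\forall z\in K .$$

For $z=-x^k$ the left side equals $2\langle\nabla\bar h(x^k),x^k\rangle-\bar h(x^k)$. This is at least $\bar h(x^k)$, because $\bar h$ is convex and $\bar h(0)=0$. Thus $x^k\in C$ for all $k\le N$, and

$$f(x^k)-f^*>\Big(-\frac\omega4-\frac{5\omega}2\Big)-\Big(\frac\omega4-5\omega\Big)=2\omega .$$

By (2), $G(x^k)>\omega\ge R/11$. □

**REMARK 2.** Let $q(x,y)=x^2-y^2$ and $K=\{|x+y|\le L,\ |x-y|\le1/L\}$. Here $n=2$, $s=1$ and $\omega=4$. All the decompositions of [4] are diagonal for this problem, so they satisfy $h\ge y^2$ and $M(h)\ge L^2/16$. They need at least $L^2/768$ iterations, with $L$ arbitrary.

Let $T(h)$ be the least $k$ such that $f(x^k)-f^*\le2\omega$ for all $l$, all $x^0$ and all DCA sequences.

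A *dyadic martingale* is a finite sequence $X_0,\dots,X_r$ with $X_0$ constant and $X_{t+1}=X_t+\sigma_{t+1}\delta_t$. Here the $\sigma_t$ are independent uniform signs and $\delta_t$ depends only on $\sigma_1,\dots,\sigma_t$. Writing $a^-=\max\{-a,0\}$, define

$$\beta=\omega^{-1}\sup\mathbb E\sum_tq(\delta_t)^-,$$

where the supremum is over all dyadic martingales with values in $K$.

**THEOREM 4.** *Let $K=-K$.*

*(i) Every quadratic decomposition satisfies $\gamma(h)/192\le T(h)\le\lceil\gamma(h)\rceil$, and needs at least $\gamma(h)/192$ iterations.*

*(ii) We have $\beta/48\le\min_hT(h)\le\lceil27\beta\rceil$, the minimum being over all decompositions. Every decomposition needs at least $\beta/48$ iterations.*

*Proof.* Lemmas 1(iii) and 4 give

$$\frac{M(h)}{12\omega}\le T(h)\le\Big\lceil\omega^{-1}\max_{K\times K}D_h\Big\rceil. \tag{8}$$

For quadratic $h$ we have $M(h)=\gamma(h)\omega/16$, and (i) follows.

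For any decomposition, convexity of $\bar h$ and of $\bar h+q$ means that

$$\tfrac12[\bar h(x+\delta)+\bar h(x-\delta)]-\bar h(x)\ge q(\delta)^-\qquad\text{whenever }x\pm\delta\in K .$$

Apply this along $X_t/2$, take expectations and use $\bar h\ge0$. We get $M(h)\ge\beta\omega/4$. This proves the lower bounds in (ii) and shows that $\beta$ is finite.

For the upper bound we follow [13, Lemma 2.4]. For $x\in3K$ let $-U(x)$ be the supremum of $\mathbb E\sum_tq(\delta_t)^-$ over the dyadic martingales in $3K$ that start at $x$. Then $-9\beta\omega\le U\le0$. Joining martingales that start at $x+\delta$ and $x-\delta$ shows that

$$U(x)\le\tfrac12[U(x+\delta)+U(x-\delta)]-q(\delta)^- .$$

So $U$ and $U+q$ are bounded and midpoint convex, hence convex on the interior of $3K$.

Let $h$ be the convolution of $U$ with a smooth probability density supported in $\frac12K$. Convolution changes $q$ only by an affine function. Therefore $h$ and $h+q$ are smooth and convex on $2K$, and $-9\beta\omega\le h\le0$ there. For $x,z\in K$ the point $x'=x+\frac12(x-z)$ lies in $2K$, and convexity gives

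$$D_h(z,x)\le h(z)-h(x)+2[h(x')-h(x)]\le27\beta\omega .$$

Now apply (8). □

By (i), the best quadratic decomposition is, up to absolute constants, the one that minimizes $\max_Kh$. This is a semidefinite program with one linear constraint for each vertex of $K$.

### 5.3. Worst-case problems

The second construction below adapts the approximation of the greater-than matrix by a matrix of low rank [3].

**THEOREM 5.** *Let $K$ be the unit ball of $\ell_1^n$, where $n=2^r$ and $r\ge1$.*

*(i) There is a Hessian with $s=n/2$ for which every quadratic decomposition needs at least $\sqrt{2s}/384$ iterations.*

*(ii) For even $r$ there is a Hessian with $s\le C_0r^3$ for which every decomposition needs at least $r/2304$ iterations. Here $C_0$ is an absolute constant. In particular the number of iterations is $\Omega(s^{1/3})$ and $\Omega(\log n)$.*

*Proof.* (i) Let $W$ be the Sylvester–Hadamard matrix of order $n$, and $q(x)=\langle Wx,x\rangle$. The matrix $W$ is symmetric, has entries $\pm1$, and has the eigenvalues $\pm\sqrt n$, each with multiplicity $n/2$. Thus $\omega=4$.

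If $h(x)=\langle Bx,x\rangle$ is a decomposition, then $B\succeq0$ and $B\succeq-W$. Taking the trace over the negative eigenspace of $W$ gives $\operatorname{tr}B\ge n^{3/2}/2$. Some $B_{ii}$ is therefore at least $\sqrt n/2$, so $\gamma(h)\ge h(2e_i)/4\ge\sqrt n/2$. Apply Theorem 4(i).

(ii) Index the coordinates by the words $w\in\{\pm1\}^r$. Take orthonormal vectors $b_v$, indexed by the words $v$ of length less than $r$, and put

$$y^+(w)=\sum_{t\text{ even}}w_{t+1}\,b_{w_1\dots w_t},\qquad y^-(w)=\sum_{t\text{ odd}}w_{t+1}\,b_{w_1\dots w_t}\qquad(0\le t<r).$$

If $w\ne w'$ have a longest common prefix of length $\tau$, then

$$\langle y^+(w),y^+(w')\rangle-\langle y^-(w),y^-(w')\rangle=\sum_{t<\tau}(-1)^t-(-1)^\tau\in\{-1,2\}.$$

For $w=w'$ the left side is $0$.

The Johnson–Lindenstrauss lemma [12] states that, for any $N\ge2$ vectors and $0<\theta\le\frac12$, some linear map into a space of dimension $O(\theta^{-2}\log N)$ multiplies each of their squared norms by a factor in $[1-\theta,1+\theta]$. Apply it with $\theta=1/r$ to the vectors $b_v$ and $y^-(w)\pm y^-(w')$. We obtain a map $\Pi$ of rank at most $C_0r^3$ with $\|\Pi b_v\|^2\ge\frac12$. Since $\|y^-(w)\|^2=r/2$, polarization shows that $\Pi$ changes each $\langle y^-(w),y^-(w')\rangle$ by at most $\frac12$.

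Put $Y^\pm x=\sum_wx_wy^\pm(w)$ and

$$q(x)=\|Y^+x\|^2-\|\Pi Y^-x\|^2 .$$

This form has at most $C_0r^3$ negative eigenvalues. The entries of its matrix are at most $3$ in absolute value, so $\omega\le12$.

Let $X_t$ be the average of the vertices $e_w$ over the words $w$ that begin with $v=\sigma_1\dots\sigma_t$. This is a dyadic martingale in $K$. Its increment $\delta_t$ is half the difference of the averages over the words beginning with $(v,+1)$ and with $(v,-1)$. In $Y^\pm\delta_t$ the contributions of shorter prefixes cancel, and those of longer prefixes average to zero. For odd $t$ we therefore have $Y^+\delta_t=0$ and $Y^-\delta_t=b_v$, so that $q(\delta_t)\le-\frac12$.

There are $r/2$ odd values of $t$. Hence $\beta\ge r/48$, and Theorem 4(ii) applies. □

## 6. A Nonquadratic Decomposition

We return to a general polytope and use the $p$-norms familiar from mirror descent [17]. Write $\Delta=\mathrm{co}\{\pm w_1,\dots,\pm w_m\}$ with $m\ge3$. One can take $m$ to be the square of the number of vertices of $K$, and $m=n$ for the $\ell_1$-ball with $n\ge3$. Fix $c\in K$ and put

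$$p=1+\frac1{\ln m},\qquad |x|_p=\min\Big\{\|\mu\|_p:\ \sum_j\mu_jw_j=x\Big\},\qquad h(x)=\mathrm e^2\eta\,\ln m\;|x-c|_p^2. \tag{9}$$

**THEOREM 6.** *The function (9) is a decomposition. For every $l$ and $x^0$, each DCA sequence satisfies $f(x^k)-f^*\le2\eta$ for $k\ge30\ln m$, and contains an $\varepsilon$-stationary point with index $O(\varepsilon^{-4}\ln^2m)$.*

*Proof.* Let $\|\cdot\|_\Delta$ be the norm with unit ball $\Delta$. Hölder's inequality gives $|x|_p\le\|x\|_\Delta\le\mathrm e\,|x|_p$. The dual of $|\cdot|_p$ is strictly convex, so $\phi=|\cdot|_p^2$ is differentiable.

For $1<p\le2$ one has [6]

$$\Big\|\frac{\mu+\mu'}2\Big\|_p^2+(p-1)\Big\|\frac{\mu-\mu'}2\Big\|_p^2\le\frac{\|\mu\|_p^2+\|\mu'\|_p^2}2 .$$

Choosing optimal representations shows that the same inequality holds for $|\cdot|_p$. For $F(t)=D_\phi(x+td,x)$ it reads $F(t)-2F(t/2)\ge\frac12(p-1)t^2|d|_p^2$. Iterating from $t=1$ gives $F(1)\ge(p-1)|d|_p^2$. Also $D_\phi(z,x)\le(|z|_p+|x|_p)^2$. Hence, for $x,z\in K$,

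$$-q(z-x)\le\eta\|z-x\|_\Delta^2\le D_h(z,x)\le30\,\eta\ln m. \tag{10}$$

The lower bound shows that $h+q$ is convex. The upper bound and Lemma 1(iii) give the assertion on $f(x^k)$.

Now let $j\ge30\ln m$ and suppose that $G(x^j)>\varepsilon R$. Let $z$ attain this gap, and put $\psi(u)=\langle\nabla f(u),u-z\rangle$ and $L=\lceil240\,\varepsilon^{-1}\ln m\rceil$. By Lemma 1(ii) and (10),

$$\sum_{k=j+1}^{j+L}\psi(x^k)\le30\,\eta\ln m\le120R\ln m .$$

So $\psi(x^k)\le\varepsilon R/2$ for one of these $k$.

For $u\in K$ and $d,d'\in\Delta$, (2) gives $|\langle\nabla f(u),d\rangle|\le10R$, and polarization gives $|\langle Hd,d'\rangle|\le4\omega\le16R$. Thus $\psi$ is $26R$-Lipschitz on $K$ for $\|\cdot\|_\Delta$, and $\|x^k-x^j\|_\Delta\ge\varepsilon/52$. By Lemma 1(i), (10) and the Cauchy–Schwarz inequality,

$$f(x^j)-f(x^{j+L})\ge\eta\sum_{i=j}^{j+L-1}\|x^{i+1}-x^i\|_\Delta^2\ge\frac{\eta\,\varepsilon^2}{52^2L}.$$

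Since $f(x^j)-f^*\le2\eta$, this can happen for at most $2\cdot52^2L/\varepsilon^2$ consecutive blocks of $L$ iterations. □

**COROLLARY 1.** *On the unit ball of $\ell_1^n$, consider the number of iterations that the best decomposition requires to guarantee accuracy $2\eta$, in the worst case over $H$. As $n$ runs through the powers of $4$, this number is $\Theta(\sqrt n)$ for quadratic decompositions and $\Theta(\log n)$ for general decompositions.*

*Proof.* Combine Theorems 2(i), 5 and 6. □

### Comments

* For quadratic decompositions and fixed $\varepsilon\le1/11$, the worst-case order in $s$ is settled. For general decompositions the one-step decrease is settled, but the iteration count is only located between $s^{1/3}$ and $s^{1/2}$. We have not shown that the dependence on $\varepsilon$ is optimal.
* The lower bounds concern DCA with a decomposition fixed in advance, and not the difficulty of (IQP) itself. The Frank–Wolfe method reaches $G\le\varepsilon R$ in $O(\varepsilon^{-2})$ steps [16]. That estimate involves the whole curvature $\omega$, whereas parts (i) and (iii) of Theorem 2 involve only the nonconvexity $\eta$.
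* All bounds count exactly solved convex subproblems. For the decomposition (9) these are no longer quadratic programs. No numerical experiments are reported here.
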